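\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\src}{{S_\emptyset}}

\begin{document}

\title{Hardness of Predicting the Final Size and Peak Infection Time of a Networked SIR Epidemic with Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the networked SIR model with opinion dynamics of She, Leung, Sundaram, and Par\'e, in which immunity is permanent and every trajectory converges. We show that its transients are universal. After rescaling time and amplitude, the infection curves of a suitable network reproduce any Lipschitz flow on a bounded box, over any finite horizon and to any accuracy. We then prove two lower bounds for rational data written in binary. It is PSPACE-hard to tell whether the mean final infection level is at most $1\%$ or at least $99\%$, although without opinion feedback this level is computable in polynomial time. It is also PSPACE-hard to decide whether a peak infection time occurs before a given deadline. All three results hold with an undirected opinion graph of unit weights. They are worst-case results, which use directed transmission graphs and rates of very different magnitudes.
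\end{abstract}

\section{Introduction}

Two quantities that decision-makers ask of an epidemic model are the size of the outbreak and the time of its peak. In the classical networked Susceptible-Infected-Recovered (SIR) model \cite{mei}, the size solves a fixed-point equation, so it can be found without following the epidemic. This derivation fails once communities change their behavior in response to the disease. In this work, we ask whether any efficient method can replace it.

She \emph{et al.} \cite{she} couple the networked SIR model with opinions about the severity of the disease. A community's opinion follows its own infection level and the opinions of its neighbors, and a higher opinion lowers transmission and speeds recovery. They describe the equilibria in terms of the final susceptible states, which are left undetermined. They also define a peak infection time, at which an effective reproduction number equals one. Among related models, \cite{alutto1} shows that the infection curve at a node of a classical network need not be unimodal, \cite{alutto2} finds a unimodal aggregate curve for a class of rank-one behavioral feedbacks, and \cite{perra} exhibits multiple waves driven by fear.

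The closest hardness results concern stochastic epidemics. Computing an infection probability in an SIR network is NP-hard \cite{shapiro}. Rosenkrantz \emph{et al.} \cite{rosenkrantz} show that several forecasting problems are intractable, including finding the probability of a peak at a given time. These quantities are sums over exponentially many random outcomes, and the results do not cover a single deterministic trajectory. General polynomial differential equations can simulate Turing machines \cite{graca}, and numerically stable differential equations characterize polynomial space \cite{blanc}. However, those constructions choose the equations freely. In \cite{she}, their form is fixed, susceptibles are never replenished, the opinion dynamics are linear and cooperative, and opinions can only inhibit the disease.

Our contributions are the following. We show that the model of \cite{she} emulates arbitrary Lipschitz dynamics on a box over a finite horizon (Theorem~\ref{thm:univ}). For binary-encoded data, we show that it is PSPACE-hard to distinguish a negligible outbreak from a nearly total one (Theorem~\ref{thm:size}), and to decide whether a peak infection time precedes a deadline (Theorem~\ref{thm:peak}). Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, the descriptions in \cite{she} cannot be improved to polynomial-time predictions under the same assumptions.

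The main new ingredient is an arrangement of nearly critical communities in which falling opinions balance the loss of susceptibles. The idea that inhibition alone supports arbitrary dynamics is due to Smale \cite{smale}. We also use Branicky's clocked pair of registers \cite{branicky}, error contraction as in \cite{graca}, and standard time-scale separation \cite{kokotovic}.

Section II recalls the model and states the problems. Section III contains the construction and the proofs. Section IV discusses the scope of the results, and Section V concludes.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$. Vector inequalities are entrywise, and $y\gg\mathbf 0$ means that every entry is positive. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. A dot denotes $d/dt$, and a prime denotes $d/d\theta$ for a rescaled time $\theta$. Constants in $O(\cdot)$ are absolute in Section III-B. Afterwards, they may depend on one fixed Turing machine and one fixed tolerance $\delta$.

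\section{Modeling and Problem Formulation}

Consider $n$ communities linked by a transmission graph $\mathcal G$ and an opinion graph $\bar{\mathcal G}$, with in-neighbor sets $\mathcal N_i$ and $\bar{\mathcal N}_i$. Community $i$ has susceptible proportion $s_i$, infected proportion $x_i$, infection level $c_i=1-s_i$, and opinion $o_i$. With $\hat\beta_{ij}=\beta_{ij}-\beta_{\min}$ and $\hat\gamma_i=\gamma_i-\gamma_{\min}$, the model of \cite{she} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot c_i&=J_i:=s_i\sum_{j\in\mathcal N_i}\bigl(\beta_{\min}+\hat\beta_{ij}(1-o_i)\bigr)x_j,\\
\dot x_i&=J_i-(\gamma_{\min}+\hat\gamma_io_i)x_i,\label{eq:x}\\
\dot o_i&=c_i-o_i+\sum_{j\in\bar{\mathcal N}_i}(o_j-o_i).\label{eq:o}
\end{align}
\end{subequations}

\begin{assumption}\label{A1}
The rates satisfy $\beta_{\min},\gamma_{\min}>0$ and $\hat\beta_{ij},\hat\gamma_i\ge0$. Initially, $0\le x_i\le c_i<1$, $o_i\in[0,1]$, and $x\ne\mathbf0$. Both graphs are strongly connected and have no self-loops, and $\bar{\mathcal G}$ is undirected.
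\end{assumption}

This is a special case of the setting of \cite{she}. An \emph{instance} consists of graphs, rates, and initial states satisfying Assumption~\ref{A1}. In complexity statements, all numbers are rationals written in binary. We call a transmission edge with $\hat\beta_{ij}=0$ a \emph{weak edge}.

All states remain in $[0,1]$, and each $c_i$ is nondecreasing. Integrating \eqref{eq:x} shows that
\begin{equation}\label{eq:mass}
\int_0^\infty(\gamma_{\min}+\hat\gamma_io_i)x_i\,dt=x_i(0)+c_i(\infty)-c_i(0)\le1.
\end{equation}

\begin{definition}[Final Size]
The final size is $\Phi=\frac1n\sum_ic_i(\infty)$.
\end{definition}

Summing \eqref{eq:o} over $i$ shows that $\Phi$ is also the limit of the mean opinion.

Write \eqref{eq:x} as $\dot x=M(t)x$. The matrix $M(t)$ is irreducible and Metzler. Thus its spectral abscissa $\sigma(t)$ is a simple eigenvalue with a normalized left eigenvector $p(t)\gg\mathbf0$. For the effective reproduction number $R_o(t)$ of \cite{she}, the numbers $R_o(t)-1$ and $\sigma(t)$ have the same sign.

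\begin{definition}[Peak Infection Time \cite{she}]
A time $t_p$ is a peak infection time if $t\mapsto p^\top(t_p)x(t)$ increases just before $t_p$ and decreases just after $t_p$.
\end{definition}

The derivative of this function at $t_p$ is $\sigma(t_p)p^\top(t_p)x(t_p)$, so a peak requires $\sigma(t_p)=0$. We address three questions:
\begin{enumerate}
\item Which transient behaviors can \eqref{eq:model} display?
\item Can $\Phi$ be estimated efficiently from the instance?
\item Can a peak infection time be located efficiently?
\end{enumerate}

\section{Main Results}

We first build a network that emulates a polynomial system. We then choose a system that runs a Turing machine, and we make its answer determine the final size or the peak.

\subsection{Preliminaries}

For comparison, we begin with the model without feedback. The next statement follows from standard methods.

\begin{proposition}\label{prop:easy}
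Consider $\dot s_i=-s_i\sum_j\beta_{ij}x_j$, $\dot x_i=-\dot s_i-\gamma_ix_i$ on a strongly connected graph, with rational data, $\gamma_i>0$, $s(0)\gg\mathbf0$, and $x(0)\neq\mathbf0$. Then $s(\infty)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the input length.
\end{proposition}

\begin{proof}
The numbers $\zeta^*_i=\gamma_i\int_0^\infty x_i\,dt=x_i(0)+s_i(0)-s_i(\infty)$ are positive. They form a fixed point of the monotone concave map
\[
\Theta_i(\zeta)=x_i(0)+s_i(0)\bigl(1-e^{-\sum_j\beta_{ij}\zeta_j/\gamma_j}\bigr).
\]
We claim that $\zeta^*$ is the greatest element of the convex set $\mathcal K=\{\zeta\in[0,1]^n:\zeta\le\Theta(\zeta)\}$. Otherwise, some $\zeta\in\mathcal K$ and $a\in(0,1)$ satisfy $a\zeta\le\zeta^*$, with equality at an index $i$. Since $\Theta_i(\zeta)>0$, either $x_i(0)>0$ or the exponent is nonzero. Hence $\zeta_i^*\ge\Theta_i(a\zeta)>a\Theta_i(\zeta)\ge a\zeta_i$, a contradiction.

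Fix $i_0$ with $x_{i_0}(0)>0$, and let $d_i$ be the distance from $i_0$ to $i$. Choose $a\in(0,x_{i_0}(0)]$ of polynomial length with $4a\le s_i(0)\min\{1,\beta_{ij}/\gamma_j\}$ on every edge. Then $\Theta_i(\zeta)\ge2a\zeta_j$ on every edge, so $\mathcal K$ contains $\prod_i[a^{d_i+1}/2,a^{d_i+1}]$. The center of this box satisfies all constraints with slack at least $a^n/4$, so approximate evaluation of $\Theta$ gives a weak membership test for $\mathcal K$. Given such a test and inner and outer balls, the ellipsoid method maximizes a linear function to $k$ bits in polynomial time \cite[Sec.~4.3]{gls}. Maximizing $\sum_i\zeta_i$ yields $\zeta^*$.
\end{proof}

The next lemma lets us use self-loops in $\mathcal G$ during the constructions.

\begin{lemma}\label{lem:loops}
Suppose that a network satisfies Assumption~\ref{A1}, except that $\mathcal G$ has self-loops. Then there is an instance in which each of two copies of every community follows the original trajectory. It has the same $\Phi$, $\sigma(t)$, and peak infection times.
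\end{lemma}

\begin{proof}
Take two copies of the network. Replace the two loops at the copies of $i$ by two edges between these copies, with the same rate. Join the two copies of each community in $\bar{\mathcal G}$. Both graphs are strongly connected, and the duplicated trajectory solves \eqref{eq:model}. The duplicated vector $p(t)$ is a positive left eigenvector with eigenvalue $\sigma(t)$.
\end{proof}

\begin{lemma}\label{lem:track}
If $\mu y'=-a(\theta)(y-f)+e(\theta)$ with $\mu>0$ and $a(\theta)\ge a_0>0$, then
\[
|y-f|\le\max\Bigl\{|y(0)-f(0)|,\ \bigl(\sup|e|+\mu\sup|f'|\bigr)/a_0\Bigr\}.
\]
\end{lemma}

\begin{proof}
The quantity $|y-f|$ decreases whenever it exceeds the second bound.
\end{proof}

\subsection{Emulation of Differential Equations}

Let $Q=(Q_1,\dots,Q_m)$ be polynomials with rational coefficients. Let $\|Q\|$ be the sum of $(1+|a|)(1+d)^2$ over all their terms $a\,u_{i_1}\cdots u_{i_d}$. We will emulate
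\begin{equation}\label{eq:Q}
du_j/d\phi=u_j^2Q_j(u),\qquad u(0)=u^0\in[\tfrac14,\tfrac34]^m.
\end{equation}

\begin{definition}
For an integer $N$, an \emph{$N$-solution} is a $C^1$ curve in $[\frac18,\frac78]^m$ that starts at $u^0$ and satisfies each equation in \eqref{eq:Q} with error at most $N^{-3}$. A horizon $H$ is \emph{safe} if every $N$-solution on any interval $[0,H_1]\subseteq[0,H]$ stays in $[\frac15,\frac45]^m$.
\end{definition}

Fix a large integer $N\ge\|Q\|$. The construction has three parts.

\emph{1) Signs.} Let $v_j=u_j$ for $j\in[m]$, and add variables $v_{m+j}$, which will track $1-u_j$. Put $v^0=(u^0,\mathbf1-u^0)$. In each nonconstant term of $Q_j$ with a positive coefficient, replace $u_{i_1}\cdots u_{i_d}$ by
\[
1-\sum_{r=1}^dv_{i_1}\cdots v_{i_{r-1}}v_{m+i_r}.
\]
The result $\tilde Q_j$ satisfies $\tilde Q_j(u,\mathbf1-u)=Q_j(u)$, and its nonconstant coefficients are nonpositive. On the unit cube, $|\tilde Q_j|\le N$ and $\|\nabla\tilde Q_j\|_1\le N$. Define
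\begin{equation}\label{eq:F}
F_j=1-N^{-6}\tilde Q_j,\qquad F_{m+j}=\tfrac12(1+v_j+v_{m+j}),\qquad j\in[m].
\end{equation}
These $2m$ polynomials have nonnegative coefficients. On the unit cube, they satisfy $\frac12\le F_j\le\frac32$ and $\|\nabla F_j\|_1\le1$.

For a word $w=j_1\dots j_d$ over $[2m]$, let $v^w=v_{j_1}\cdots v_{j_d}$, let $j(w)=j_d$, and let $w^-$ be $w$ without its last letter. Choose a finite set $\mathcal W$ of nonempty words that contains all single letters, is closed under nonempty prefixes, and allows us to write
\[
F_j=\sum_{w\in\mathcal W\cup\{\emptyset\}}\alpha_{jw}v^w,\qquad\alpha_{jw}\ge0.
\]

\emph{2) Communities and rates.} The \emph{core} consists of a source $\src$, a compensator $P$, an actuator $A_j$ for each $j\in[2m]$, and a sensor $S_w$ for each $w\in\mathcal W$. In $\bar{\mathcal G}$, the source is joined to every actuator, and each sensor $S_w$ is joined to $A_{j(w)}$ and to $P$. Set
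\begin{gather*}
\nu=N^{-10},\quad\tau=\nu^{10},\quad h=\nu^{11},\quad\varepsilon=\nu^{12},\quad\rho=\nu^{35},\quad\lambda=\nu^{-13},\\
\Gamma_A=\lambda h(1-h)/\rho,\quad\Gamma_S=\Gamma_A/\tau,\quad\bar x_A=\varepsilon/\Gamma_A,\quad\bar x=\rho/\Gamma_S.
\end{gather*}
The last four numbers have orders $\nu^{-37}$, $\nu^{-47}$, $\nu^{49}$, and $\nu^{82}$. We specify the edge from $j$ to $i$ by its \emph{weight} $\omega_{ij}=(1-h)^2\hat\beta_{ij}$.
\begin{itemize}
\item Sensor $S_w$ has a loop of weight $\Gamma_S$, an edge of weight $\lambda$ from $S_{w^-}$, and $\hat\gamma=\Gamma_S/h$.
\item Actuator $A_j$ has a loop of weight $\Gamma_A$, an edge of weight $\lambda\alpha_{jw}\bar x_A/\bar x$ from each $S_w$ with $\alpha_{jw}>0$ (including $\src$), and $\hat\gamma=\Gamma_A/h$.
\item The source and the compensator have no loop, and $\hat\gamma=0$.
\end{itemize}

\emph{3) Initial states.} Write $\tilde o_i=o_i-h$ and $\tilde c_i=c_i-h$. Only this part of the construction depends on $u^0$:
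\[
\begin{array}{c|cccc}
&\src&P&A_j&S_w\\\hline
\tilde o(0)&-h\varepsilon&-\rho&\rho F_j(v^0)&\rho\tau/v^0_{j(w)}\\
\tilde c(0)&-\varepsilon&h\varepsilon&0&0\\
x(0)&\bar x&0&\bar x_A&\bar x\,(v^0)^w
\end{array}
\]

The mechanism is as follows. The opinion of the source falls and pulls down the opinions of the actuators. Each actuator stays nearly critical by losing susceptibles at a matching rate, and its opinion is displaced from this drift in proportion to the infection it imports. The rising opinion of $P$ cancels the drift, so the opinion of a sensor integrates only the displacement. The prevalence in a sensor is proportional to its imported infection divided by $\tilde o$. A chain of sensors therefore evaluates a monomial.

We call a network an \emph{extension} of the core on $[0,T]$ if $n\le N$, $\beta_{\min},\gamma_{\min}\le\nu^{100}$, all added transmission edges into the core are weak, and $\bar{\mathcal G}$ has no additions other than the following optional ones:
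\begin{itemize}
\item A \emph{probe} $\Pi$ of some $v_j$, joined to $A_j$ and $P$. It starts with $\tilde c_\Pi=0$ and $\tilde o_\Pi=\rho\tau/v_j^0$, and satisfies $J_\Pi\le10\rho$ on $[0,T]$.
\item A path of at least four communities, joined at one end to $\src$. Its first three communities start at $o=c=h$ and have only weak incoming edges.
\end{itemize}

\begin{proposition}\label{prop:core}
Let $N\ge\|Q\|$ exceed an absolute constant, let $H\le N^2$ be safe, and put $T=N^6\tau H$. In every extension of the core on $[0,T]$, there is a curve $v(\theta)$, with $\theta=t/\tau$, such that $\phi\mapsto(v_1,\dots,v_m)(N^6\phi)$ is an $N$-solution on $[0,H]$ and
\begin{equation}\label{eq:read}
x_{S_w}(t)/\bar x=v(\theta)^w+O(\nu),\qquad t\in[0,T],\ w\in\mathcal W.
\end{equation}
\end{proposition}

\begin{proof}
We use $n\le1/\nu$, $T\le\nu^9$, and $\theta\le1/\nu$ throughout. Define
\[
U_j=\frac{\tilde o_{A_j}+h\varepsilon t}{\rho},\quad
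\xi_j=\frac{\tilde o_{A_j}+h\tilde c_{A_j}}{\rho},\quad
X_j=\frac{x_{A_j}}{\bar x_A},\quad
Y_w=\frac{x_{S_w}}{\bar x},\quad
Z_w=\frac{\tilde o_{S_w}}{\rho\tau},
\]
and
\[
z_j(\theta)=\frac1{v_j^0}+\int_0^\theta(U_j-1),\qquad v_j=\frac1{z_j}.
\]
Define $Z_\Pi$ in the same way as $Z_w$. In all estimates of $J$, $\tilde c$, $\tilde o$, and $Z$, the probe counts as a sensor. We work on the largest initial subinterval of $[0,T]$ on which
\begin{equation}\label{eq:box}
v_j\in[\tfrac18,\tfrac78],\qquad U_j,\xi_j,X_j\in[\tfrac14,2],\qquad Z_w\in[1,9],\qquad Y_w\le2.
\end{equation}
These bounds are strict at $t=0$. We will show that they stay strict, so that the subinterval is all of $[0,T]$.

\emph{Step 1: Infection levels.} Let $q_i=s_i(1-o_i)/(1-h)^2\le2$. Then
\begin{equation}\label{eq:J}
J_i=q_i\sum_j\omega_{ij}x_j+O(\nu^{99}).
\end{equation}
By \eqref{eq:box}, actuators have $J=O(\varepsilon)$ and sensors have $J=O(\rho)$. Therefore,
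\begin{equation}\label{eq:sizes}
\tilde c_{A_j}=O(\nu^{21}),\quad\tilde o_{A_j}=O(\nu^{32}),\quad\tilde c_{S_w}=O(\nu^{44}),\quad\tilde o_{S_w}=O(\nu^{45}),
\end{equation}
and $q_i=1+O(\nu^{21})$ at these communities. The source and the compensator have only weak incoming edges. Thus $\tilde c_\src=-\varepsilon+O(\nu^{99})$, $\tilde c_P=h\varepsilon+O(\nu^{99})$, and $Y_\emptyset=1+O(\nu^{26})$.

\emph{Step 2: The two drifts.} Equation \eqref{eq:o} gives
\begin{equation}\label{eq:dev}
\dot{\tilde o}_i+(1+|\bar{\mathcal N}_i|)\tilde o_i=\tilde c_i+\sum_{j\in\bar{\mathcal N}_i}\tilde o_j.
\end{equation}
Hence $|\tilde o_i|$ is at most $|\tilde o_i(0)|$ plus $T$ times the largest absolute value of the right side. Let $D_0=\sup|\tilde o_\src|$. Let $D_r\le1$ be the same supremum at the $r$th community of the path, or zero if there is no path. Then
\[
D_0\le O(\nu^{21})+TD_1,\qquad D_r\le T(D_{r-1}+D_{r+1}+\nu^{99}),\quad r=1,2,3.
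\]
Using $r=3,2,1$ in turn gives $D_1=O(TD_0+\nu^{27})$. Thus $D_0=O(\nu^{21})$ and $D_1=O(\nu^{27})$. Similarly, $\tilde o_P=O(\nu^{32})$. Substituting these bounds into \eqref{eq:dev} gives $\dot{\tilde o}_\src=-\varepsilon+O(\nu^{20})$ and $\dot{\tilde o}_P=h\varepsilon+O(\nu^{31})$. Therefore,
\begin{equation}\label{eq:drift}
\tilde o_\src=-\varepsilon(t+h)+O(\nu^{29}),\qquad\tilde o_P=h\varepsilon t-\rho+O(\nu^{40}).
\end{equation}

\emph{Step 3: Rescaled equations.} At a sensor joined to $A_j$, the terms $\pm h\varepsilon t$ cancel in \eqref{eq:dev}. We obtain
\begin{equation}\label{eq:Z}
Z_w'=\dot{\tilde o}_{S_w}/\rho=U_j-1+O(\nu^5),\qquad\text{so}\qquad Z_w=z_j+O(\nu^4).
\end{equation}
At an actuator, the definitions give $\tilde c_{A_j}=\varepsilon t+(\rho/h)(\xi_j-U_j)$. By \eqref{eq:sizes}--\eqref{eq:drift},
\[
(\rho/\tau)U_j'=\dot{\tilde o}_{A_j}+h\varepsilon=(\rho/h)(\xi_j-U_j)+O(\nu^{29}).
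\]
Moreover, $\xi_j'=U_j'+\nu^{-2}(J_{A_j}/\varepsilon-1)$, and $J_{A_j}/\varepsilon=X_j+O(\nu^{21})$ by \eqref{eq:J}. Hence
\begin{equation}\label{eq:Uxi}
\nu U_j'=\xi_j-U_j+O(\nu^5),\qquad\nu^2\xi_j'=X_j-1+O(\nu).
\end{equation}
A community with a loop of weight $\Gamma$ and $\hat\gamma=\Gamma/h$ has $M_{ii}=-\Gamma(o_i/h-q_i)+O(\nu^{100})$. Direct expansion gives
\begin{equation}\label{eq:crit}
\frac{o_i}h-q_i=\frac{\tilde o_i+h\tilde c_i}{h(1-h)}-\frac{\tilde o_i\tilde c_i}{(1-h)^2}.
\end{equation}
Together with \eqref{eq:sizes}, this yields
\begin{equation}\label{eq:diag}
M_{A_jA_j}=-\lambda\bigl(\xi_j+O(\nu^{10})\bigr),\qquad M_{S_wS_w}=-\lambda\bigl(Z_w+O(\nu^{10})\bigr).
\end{equation}
Since $\lambda\tau=\nu^{-3}$, equations \eqref{eq:x} and \eqref{eq:Z} now give
\begin{equation}\label{eq:XY}
\nu^3X_j'=\sum_w\alpha_{jw}Y_w-\xi_jX_j+O(\nu^{10}),\qquad
\nu^3Y_w'=Y_{w^-}-z_{j(w)}Y_w+O(\nu^4).
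\end{equation}

\emph{Step 4: Tracking.} We apply Lemma~\ref{lem:track} repeatedly, each time with zero initial error. By \eqref{eq:box}, $|v_j'|\le1$. Thus $|(v^w)'|\le n$ and $|F_j(v)'|\le1$. The second equation in \eqref{eq:XY} reads
\[
\nu^3Y_w'=-z_{j(w)}(Y_w-v^w)+(Y_{w^-}-v^{w^-})+O(\nu^4).
\]
Since $z_{j(w)}\ge1$, each letter adds at most $O(n\nu^3)$ to $\sup|Y_w-v^w|$. Words have length at most $n$, which proves \eqref{eq:read}.

It follows that $\nu^3X_j'=-\xi_j(X_j-F_j/\xi_j)+O(\nu)$. By \eqref{eq:Uxi}, $(F_j/\xi_j)'=O(\nu^{-2})$, so $X_j=F_j/\xi_j+O(\nu)$. Then $\nu^2\xi_j'=-(\xi_j-F_j)/\xi_j+O(\nu)$, so $\xi_j=F_j+O(\nu)$. The first equation in \eqref{eq:Uxi} gives $U_j=F_j+O(\nu)$. Consequently,
\[
v_j'=v_j^2\bigl(1-F_j(v)\bigr)+O(\nu),\qquad j\in[2m].
\]

For $j\in[m]$, let $e_j=v_j+v_{m+j}-1$. By \eqref{eq:F}, $e_j'=-\frac12v_{m+j}^2e_j+O(N^{-5})$, so $e_j=O(N^{-5})$. Therefore,
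\[
N^6v_j'=v_j^2Q_j(v_1,\dots,v_m)+O(N^{-4}),\qquad j\in[m].
\]
For large $N$, this is an $N$-solution in the time $\phi=N^{-6}\theta$. Since $H$ is safe, all $2m$ variables lie within $O(N^{-5})$ of $[\frac15,\frac45]$. The estimates above now make every bound in \eqref{eq:box} strict.
\end{proof}

Proposition~\ref{prop:core} answers the first question. The box in the next theorem is only a normalization, since an affine change of coordinates moves any bounded set into it.

\begin{theorem}\label{thm:univ}
Let $f$ be a Lipschitz vector field on $[0,1]^m$, and let $H,\eta>0$. There are graphs, rates, and constants $\tau_0,\bar x>0$ with the following property. For every solution $u^*:[0,H]\to[\frac14,\frac34]^m$ of $du^*/d\phi=f(u^*)$, some initial state gives an instance with
\[
|x_j(\tau_0\phi)/\bar x-u_j^*(\phi)|\le\eta,\qquad j\in[m],\ \phi\in[0,H].
\]
\end{theorem}

\begin{proof}
Approximate $f_j/u_j^2$ uniformly on $[\frac18,\frac78]^m$ by a rational polynomial $Q_j$. If the approximation is close and $N$ is large, Gr\"onwall's inequality keeps every $N$-solution from $u^*(0)$ within $\min\{\eta/2,1/20\}$ of $u^*$, uniformly in $u^*$. In particular, $H$ is safe. Complete the transmission graph of the core with weak edges between distinct communities, and set $\beta_{\min}=\gamma_{\min}=\nu^{100}$. Apply \eqref{eq:read} to the single-letter sensors with $\tau_0=N^6\tau$, and then apply Lemma~\ref{lem:loops}.
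\end{proof}

\subsection{Space-Bounded Computation}

The scales in the core have $O(\log N)$ bits, while the horizon can be $N^2$. To use such a long horizon, we need a system that corrects its own errors.

Fix a PSPACE-complete language and a deterministic one-tape machine that decides it in polynomial space. Assume that the machine accepts by entering an absorbing state at the leftmost cell. Encode each cell, with the head state if present, by a constant number of bits. Add a bit $y_1$ that records whether the leftmost cell holds the accepting state, and a bit $y_2$ that records the opposite.

From an input, we thus obtain in polynomial time a map $\Psi:\{0,1\}^d\to\{0,1\}^d$ and an initial word $y^0$. Each output of $\Psi$ depends on at most $D$ bits, where $D\geq 1$ is a constant. The orbit $y^r=\Psi^r(y^0)$ satisfies $y_2^r=1-y_1^r$. If the input is rejected, $y_1^r=0$ for all $r$. If it is accepted, $y_1^r$ changes once from $0$ to $1$, at some step $r\le2^d$.

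\begin{lemma}\label{lem:digital}
From the input, one can compute in polynomial time a system \eqref{eq:Q} with $m=2d+2$, $\|Q\|=O(d)$, and two coordinates $b_1,b_2$, where $b_2(0)=\frac34$. If $N/2^d$ exceeds a constant, then $H=N^2$ is safe, and every $N$-solution on $[0,N^2]$ has these properties:
\begin{enumerate}
\item If the input is rejected, $b_1\le0.3$ and $b_2\ge0.7$ on $[0,N^2]$.
\item If it is accepted, $b_1\ge0.7$ and $b_2\le0.3$ on $[N/2,N^2]$.
\item Whenever $b_2\in[0.4,0.6]$, we have $db_2/d\phi\le-1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Code $y$ by $\langle y\rangle=\frac14\mathbf1+\frac12y$. The polynomial $g(\zeta)=3\zeta^2-2\zeta^3$ maps $[-\frac12,\frac32]$ into $[0,1]$. It maps a point within $\eta\le\frac12$ of $0$ or $1$ to within $4\eta^2$ of that value. Extend $\Psi_i$ multilinearly, and define
\[
\tilde\Psi_i(a)=\tfrac14+\tfrac12\Psi_i\bigl(g(2a_1-\tfrac12),\dots,g(2a_d-\tfrac12)\bigr).
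\]
Then $\tilde\Psi$ maps $[0,1]^d$ into $[\frac14,\frac34]^d$. With $e_0=1/(100D)$,
\begin{equation}\label{eq:restore}
\|a-\langle y\rangle\|_\infty\le e_0\quad\Longrightarrow\quad\|\tilde\Psi(a)-\langle\Psi(y)\rangle\|_\infty\le8De_0^2\le e_0/8.
\end{equation}
Choose a constant integer $K$ with $2200\cdot0.8^K\le e_0/4$ and $\exp(-1.12^K/25)\le e_0/8$. The system has a clock $(u_1,u_2)$, starting at $(\frac12,\frac14)$, and two registers $a,b$, both starting at $\langle y^0\rangle$:
\begin{align*}
du_1/d\phi&=u_1^2u_2^2(\tfrac12-u_2),&db_i/d\phi&=b_i^2\bigl(\tfrac85u_1\bigr)^K\bigl(\tilde\Psi_i(a)-b_i\bigr),\\
du_2/d\phi&=u_1^2u_2^2(u_1-\tfrac12),&da_i/d\phi&=a_i^2\bigl(\tfrac85(1-u_1)\bigr)^K\bigl(\tilde\Psi_i(b)-a_i\bigr).
\end{align*}
It has the form \eqref{eq:Q} with $\|Q\|=O(d)$.

Along an $N$-solution, the accumulated error in each equation is at most $1/N$. Thus the clock stays at distance $\frac14+O(1/N)$ from $(\frac12,\frac12)$. For any constant $\zeta$, variation of constants on $[\phi_0,\phi]$ gives
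\begin{equation}\label{eq:voc}
|b_i(\phi)-\zeta|\le E\,|b_i(\phi_0)-\zeta|+(1-E)\sup|\tilde\Psi_i(a)-\zeta|+1/N,
\end{equation}
where $E=\exp\bigl(-\int_{\phi_0}^\phi b_i^2(\frac85u_1)^K\bigr)$. The analogous bound holds for $a_i$. Taking $\zeta=\frac12$ proves safety.

The angular speed of the clock lies in $[1/700,1]$, so each half-turn lasts at most $2200$. In odd half-turns, $u_1\ge\frac12$, and we say that $a$ is read and $b$ is written. In even half-turns, the roles are exchanged. The clock factor of the register being read is at most $0.8^K$. That of the register being written is at least $0.8^K$, and it is at least $1.12^K$ for one unit of time or longer.

Suppose that the register being read starts half-turn $r$ within $e_0/2$ of $\langle y^{r-1}\rangle$, as holds for $r=1$. It moves by at most $e_0/4+1/N$, so \eqref{eq:restore} applies throughout the half-turn. By \eqref{eq:voc}, the other register ends within $e_0/4+1/N\le e_0/2$ of $\langle y^r\rangle$. This closes the induction.

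By \eqref{eq:voc}, a coordinate that is rewritten with its old value stays within $2e_0$ of that value. Properties 1) and 2) follow once $N/2\ge2200(2^d+1)$. Finally, $b_2\in[0.4,0.6]$ is possible only while $b_2$ is being rewritten from $\frac34$ to $\frac14$. Then $db_2/d\phi\le-0.02\cdot0.8^K+N^{-3}\le-1/N$.
\end{proof}

For the rest of this section, we use this system with $N=2^k$ and $k=d+k_0$, where $k_0$ is a large constant. Then $T=N^8\tau=N^{-92}$. The networks below have $O(k)$ communities, so $n\le N$ and $\|Q\|\le N$.

\subsection{Final Size}

The final size depends on the whole trajectory, but we control the core only up to time $T$. We therefore pass its output through a gate, which a rising opinion closes permanently.

\begin{theorem}\label{thm:size}
Fix $\delta\in(0,\frac12)$. It is PSPACE-hard, under polynomial-time many-one reductions, to distinguish binary-encoded instances with $\Phi\ge1-\delta$ from those with $\Phi\le\delta$. This holds even if $c_i(0),o_i(0)\le\delta$ for every $i$.
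\end{theorem}

\begin{proof}
\emph{Construction.} Add to $\mathcal W$ the word of the monomial $b_1^k$ and its prefixes. Call its sensor $S_*$, and let $Y_*=x_{S_*}/\bar x$. Put
\[
T_1=T/N=N^{-93},\qquad\ell=600,\qquad\psi=(4T_1)^\ell,\qquad I_*=0.65^k\,\psi T_1^2.
\]
Attach to $\src$ the opinion path $B_1,\dots,B_L,G_1,\dots,G_\ell$. Choose $L=O(k)$, $L\ge4$, so that the $B_r$ make up at least a fraction $1-\delta/2$ of all communities. The $B_r$ start at $o=c=h$, the $G_r$ start at $o=c=\psi$, and all of them start at $x=0$.

The \emph{gate} $G=G_\ell$ has $\hat\gamma_G=1/(\psi T_1)$ and one incoming edge, from $S_*$, with $\hat\beta=\psi/\bar x$. The rest of the path has $\hat\gamma=0$. Add weak edges from $G$ to $P$, from $P$ to every community other than $P$ and $G$, and into $\src$ from every other community. The route $\src\to\dots\to S_*\to G\to P$ makes $\mathcal G$ strongly connected. Set $\beta_{\min}=\psi$ and $\gamma_{\min}=\psi^2I_*$.

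This network is an extension of the core, and it is computable in polynomial time. All initial opinions and infection levels lie in $[\psi,2h]$. By Proposition~\ref{prop:core} and Lemma~\ref{lem:digital},
\begin{equation}\label{eq:out}
Y_*\le2\cdot0.3^k\ \text{on }[0,T]\ \text{if rejected},\qquad Y_*\ge\tfrac12\,0.7^k\ \text{on }[T_1/2,T_1]\ \text{if accepted}.
\end{equation}
At all times,
\begin{equation}\label{eq:JG}
J_G=\psi s_G(\bar x+1-o_G)Y_*\le2\psi Y_*.
\end{equation}

\emph{The recovery rate of the gate.} Let $\gamma_G(t)=\gamma_{\min}+\hat\gamma_Go_G(t)$. We claim that
\begin{equation}\label{eq:gate}
\gamma_G\ge1/T_1\ \text{on }[0,\infty),\qquad\gamma_G\le5/T_1\ \text{on }[0,T_1],\qquad\gamma_G\ge N^{450}/T_1\ \text{on }[T,\infty).
\end{equation}
Since $c_i\ge\psi$ for all $i$ and $t$, equation \eqref{eq:o} keeps every opinion at least $\psi$. This gives the first bound.

On $[0,T_1]$, each $G_r$ has $J\le4\psi$, and hence $c\le2\psi$. Let $E_r$ be the largest opinion of $G_r,\dots,G_\ell$ on this interval, and let $E_0=1$. Equation \eqref{eq:o} gives $E_r\le2\psi+2T_1E_{r-1}$. Thus $E_\ell\le3\psi+(2T_1)^\ell\le4\psi$, which gives the second bound.

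A community with at most two opinion neighbors satisfies $\dot o_i\ge c_i+o_j-3o_i$ for each neighbor $j$. In particular, $o_{B_L},o_{S_*}\ge h/3$ at all times. Moreover, if $o_j\ge a$ from some time on, then $o_i\ge aT/(2\ell)$ from $T/\ell$ later on. Applying this $\ell$ times along the path gives, for $t\ge T$ and large $N$,
\[
o_G(t)\ge\frac h3\Bigl(\frac T{2\ell}\Bigr)^\ell=\frac{\psi N^{-110}}3\Bigl(\frac N{8\ell}\Bigr)^{600}\ge\psi N^{450}.
\]
This proves \eqref{eq:gate}, regardless of what the core does after time $T$.

\emph{The output of the gate.} Let
\[
I=\int_0^\infty x_G\,dt=\int_0^\infty J_G(t)\int_t^\infty\exp\Bigl(-\int_t^{t_1}\gamma_G\Bigr)dt_1\,dt.
\]
By \eqref{eq:mass} and \eqref{eq:gate}, $I\le T_1$. If the input is accepted, then \eqref{eq:out} and \eqref{eq:JG} give $J_G\ge\psi\,0.7^k/4$ on $[T_1/2,T_1]$. The second bound in \eqref{eq:gate} then gives $I\ge C_1\,0.7^k\psi T_1^2$ for an absolute constant $C_1>0$.

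Suppose that the input is rejected. Since $o_{S_*}\ge h/3$, equation \eqref{eq:mass} gives $\int_0^\infty Y_*\,dt\le3/(\Gamma_S\bar x)=3/\rho$. Using $\rho=N^{-350}$ and $T=2^kT_1$, we obtain
\[
I\le T_1\int_0^TJ_G\,dt+\frac{T_1}{N^{450}}\int_T^\infty J_G\,dt\le\psi T_1^2\bigl(4\cdot0.6^k+6N^{-7}\bigr).
\]
Thus $I/I_*\ge C_1(14/13)^k$ if the input is accepted, and $I/I_*\le10(12/13)^k$ if it is rejected.

\emph{The outcome.} The only edge into $P$ is the weak edge from $G$. By \eqref{eq:mass}, $\gamma_{\min}\int_0^\infty x_P\,dt=s_P(0)(1-e^{-\psi I})$. The only edge into $B_r$ is the weak edge from $P$, so
\[
s_{B_r}(\infty)=(1-h)e^{-\Lambda},\qquad\Lambda=\frac{s_P(0)(1-e^{-\psi I})}{\psi I_*}\in\Bigl[\frac I{4I_*},\frac I{I_*}\Bigr].
\]
For large $k_0$, every $B_r$ ends with infection level at least $1-\delta/2$ if the input is accepted, and at most $\delta/2$ otherwise. The choice of $L$ and Lemma~\ref{lem:loops} finish the proof.
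\end{proof}

The constant estimate $\frac12$ is always within $\frac12$ of $\Phi$. By Theorem~\ref{thm:size}, no polynomial-time algorithm guarantees a smaller constant error on all instances, unless $\mathrm P=\mathrm{PSPACE}$. The same holds for the final mean opinion. Proposition~\ref{prop:easy} shows that the opinion feedback is responsible for this hardness.

\subsection{Peak Infection Time}

We now use a probe whose growth rate determines the sign of $\sigma(t)$. A zero of $\sigma$ need not be a peak infection time, so we verify the definition directly.

\begin{theorem}\label{thm:peak}
Given a binary-encoded instance and a rational $T>0$, it is PSPACE-hard, under polynomial-time many-one reductions, to distinguish these two cases:
\begin{enumerate}
\item There is a peak infection time in $(0,T)$, and $R_o(T)<1$.
\item There is no peak infection time in $[0,T]$, and $R_o>1$ on $[0,T]$.
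\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=\rho\tau/(h(1-h))$, which has order $\nu^{34}$. Add to the core a probe $\Pi$ of $b_2$, with a loop of weight $1+2\kappa$, $\hat\gamma_\Pi=1/h$, and $x_\Pi(0)=\rho$. Complete $\mathcal G$ with weak edges between distinct communities. Set $\gamma_{\min}=\nu^{100}$ and $\beta_{\min}=\nu^{500n}$. All data have polynomial length.

Since $\dot x_\Pi\le J_\Pi\le3x_\Pi+\nu^{99}$, we have $x_\Pi\le2\rho$ and $J_\Pi\le10\rho$ on $[0,T]$. Thus the network is an extension of the core. By \eqref{eq:sizes}, the recovery rate of $\Pi$ is at most $2$, so $x_\Pi\ge\rho/2$. Equations \eqref{eq:sizes}, \eqref{eq:Z}, and \eqref{eq:crit} give
\begin{equation}\label{eq:probe}
M_{\Pi\Pi}=\kappa\bigl(2-1/b_2+O(\nu)\bigr).
\end{equation}

\emph{The sign of $\sigma$.} Let the subscript $C$ denote the core, and write $M_{CC}=-\Delta+V+E$. Here $\Delta$ is diagonal, with entries at least $\nu^{100}$ by \eqref{eq:diag} and the choice of $\gamma_{\min}$. The nonnegative matrices $V$ and $E$ collect the off-diagonal terms from $\hat\beta$ and from $\beta_{\min}$, respectively. The edges contributing to $V$ form an acyclic graph, so $V$ is nilpotent. Further, $\|V\|_\infty\le\nu^{-48}$ and $\|E\|_\infty\le n\beta_{\min}$. A finite Neumann series shows that $(\Delta-V)^{-1}$ is nonnegative, with norm at most $\nu^{-150n}$. A second Neumann series shows that $(-M_{CC})^{-1}$ is nonnegative, with norm at most $2\nu^{-150n}$.

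Define $\hat p\ge\mathbf0$ by $\hat p_\Pi=1$ and $\hat p_C^\top=M_{\Pi C}(-M_{CC})^{-1}$. All edges between $\Pi$ and the core are weak, so $\|\hat p_C\|_1=O(\nu^{300})$. The vector $\hat p^\top M$ vanishes on the core, and its remaining entry is
\[
\chi=M_{\Pi\Pi}+O(\nu^{300}).
\]
Multiplying $\hat p^\top M$ by a positive right eigenvector of $M$ shows that $\sigma$ and $\chi$ have the same sign. If the input is rejected, then $b_2\ge0.7$ throughout, and \eqref{eq:probe} gives $\sigma>0$ on $[0,T]$. This is case 2).

\emph{Existence of a peak.} If the input is accepted, then $\sigma(0)>0>\sigma(T)$. Choose $t_p\in(0,T)$ with $\sigma(t_p)=0$. At this time, $\hat p^\top M=\mathbf0^\top$, so $\hat p$ is a positive multiple of $p(t_p)$. The function $y(t)=\hat p^\top(t_p)x(t)$ satisfies
\[
\dot y(t_p)=0,\qquad\ddot y(t_p)=\hat p^\top(t_p)\dot M(t_p)x(t_p).
\]
By \eqref{eq:probe}, $b_2=\frac12+O(\nu)$ at $t_p$. Let $j$ be the index of $b_2$. Property 3) of Lemma~\ref{lem:digital} gives $U_j-1=-v_j'/v_j^2\ge N^{-7}$. By \eqref{eq:Z}, $\rho N^{-7}/2\le\dot o_\Pi=O(\rho)$. Hence
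\[
\dot M_{\Pi\Pi}=-\dot o_\Pi/h+O(|\dot o_\Pi|+J_\Pi)\le-\nu^{25},
\]
and this entry contributes at most $-\nu^{60}/2$ to $\ddot y(t_p)$.

The other entries in row $\Pi$ of $\dot M$ are $O(\beta_{\min})$. All rates are $O(\nu^{-58})$, while $|\dot o_i|+J_i=O(1/\nu)$, so the entries in the core rows of $\dot M$ are $O(\nu^{-59})$. Since $\|\hat p_C\|_1=O(\nu^{300})$, all these terms together contribute $O(\nu^{200})$. Therefore $\ddot y(t_p)<0$, and $t_p$ is a peak infection time. This is case 1). Lemma~\ref{lem:loops} removes the loops.
\end{proof}

\section{Discussion}

The hard instances are far from calibrated epidemics. Their rates differ by exponentially large factors, their transmission graphs are directed, and their initial opinions are small but precisely chosen. The emulation takes place at very low prevalence over a very short time. These scales are beyond ordinary numerical integration, so we report no simulations.

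The theorems do not say that typical instances are hard. They show that permanent immunity, protective feedback, symmetric opinion exchange, and convergence are together insufficient for efficient prediction, unless $\mathrm P=\mathrm{PSPACE}$. A general polynomial-time method for the final size or the peak must therefore use an assumption beyond those of \cite{she}. We prove hardness only, and we do not claim that the two problems belong to PSPACE.

\section{Conclusion}

We showed that a networked SIR epidemic with opinion dynamics can emulate any Lipschitz flow on a box over a finite horizon, up to rescaling. With binary-encoded rates, estimating its final size within any constant below one half is PSPACE-hard, and so is deciding whether a peak infection time precedes a deadline. Future work could determine whether the hardness persists when transmission is symmetric, when all initial opinions are zero, or when the ratios of the rates are polynomially bounded.

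\begin{thebibliography}{13}
\bibitem{mei} W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, ``On the dynamics of deterministic epidemic propagation over networks,'' \emph{Annu. Rev. Control}, vol. 44, 2017.
\bibitem{she} B. She, H. C. H. Leung, S. Sundaram, and P. E. Par\'e, ``Peak infection time for a networked SIR epidemic with opinion dynamics,'' arXiv:2109.14135, 2021.
\bibitem{alutto1} M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, ``On the dynamic behavior of the network SIR epidemic model,'' arXiv:2309.14583, 2023.
\bibitem{alutto2} M. Alutto, L. Cianfanelli, G. Como, and F. Fagnani, ``Network behavioral-feedback SIR epidemic model,'' arXiv:2507.03852, 2025.
\bibitem{perra} N. Perra, D. Balcan, B. Gon\c{c}alves, and A. Vespignani, ``Towards a characterization of behavior-disease models,'' arXiv:1107.0997, 2011.
\bibitem{shapiro} M. Shapiro and E. Delgado-Eckert, ``Finding the probability of infection in an SIR network is NP-hard,'' \emph{Math. Biosci.}, vol. 240, 2012.
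\bibitem{rosenkrantz} D. J. Rosenkrantz, A. Vullikanti, S. S. Ravi, R. E. Stearns, S. Levin, H. V. Poor, and M. V. Marathe, ``Fundamental limitations on efficiently forecasting certain epidemic measures in network models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 119, no. 4, 2022.
\bibitem{graca} D. S. Gra\c{c}a, M. L. Campagnolo, and J. Buescu, ``Computability with polynomial differential equations,'' \emph{Adv. Appl. Math.}, vol. 40, 2008.
\bibitem{blanc} M. Blanc and O. Bournez, ``The complexity of computing in continuous time: space complexity is precision,'' arXiv:2403.02499, 2024.
\bibitem{smale} S. Smale, ``On the differential equations of species in competition,'' \emph{J. Math. Biol.}, vol. 3, 1976.
\bibitem{branicky} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 138, 1995.
\bibitem{kokotovic} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
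\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\end{document}
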